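\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[sort]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\gap}{\operatorname{gap}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Best}{\mathsf{Best}}
\newcommand{\Update}{\mathsf{Update}}
\newcommand{\Descend}{\mathsf{Descend}}
\SetKwProg{Proc}{procedure}{}{}

\title{A Simpler Algorithm for Planning with Participation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In {\em planning with participation constraints}, a principal controls a finite-horizon Markov decision process and must keep an agent's expected onward utility nonnegative after every history.
\citet{zcc22b} proved that an exactly optimal policy can be computed in polynomial time, by analyzing Pareto frontier curves that may have exponentially many pieces.
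We give a short, self-contained proof of their theorem that does not use these curves.
Our algorithm runs backward induction while lowering the weight it puts on the agent's utility.
When a state's constraint would fail, it mixes the old and new plans there so that the agent breaks even, and keeps that mixture for good.
The analysis rests on one observation: a plan that gives the agent exactly zero does not move further from optimal when his weight decreases.
\end{abstract}

\section{Introduction}

{\em How little can a firm offer its customer without losing him?}
One way to find out is to start with a very generous plan and withdraw the generosity little by little.
Sooner or later there is a situation in which the customer is about to walk away.
The firm then settles what it will do from that situation onward, and goes on economizing elsewhere.

\citet{zcc22a} modeled the firm's problem as a Markov decision process (MDP) in which a {\em principal} picks the actions, and each action rewards both her and an {\em agent}.
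She maximizes her own expected utility subject to {\em participation constraints}: whatever has happened so far, the agent's expected remaining utility must be at least $0$.
An optimal policy may have to randomize and to depend on the history.
Nevertheless, \citet{zcc22b} showed that one can be found in polynomial time, through a study of the geometry of achievable utility pairs.
This paper asks:
\begin{quote}
\em Is that geometry needed, or does gradually withdrawing generosity already give an efficient and exact algorithm?
\end{quote}

\subsection{Our Results}

We show that the gradual procedure suffices, and obtain a simpler proof of the main theorem of \citet{zcc22b} in its full generality (Theorem~\ref{thm:main}).
The algorithm holds one feasible plan per state and lowers a single weight to $0$.
A state is {\em frozen} the first time its constraint would fail.
A step that freezes nothing loses nothing, however long it is.
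A step that freezes something loses an amount proportional to its length, so we halve such steps until they are tiny.
Each state is frozen at most once, and this bounds both the total loss and the number of steps.

\subsection{Related Work}

The closest work is that of \citet{zcc22b}, which followed an approximation scheme by the same authors \citep{zcc22a}.
They attach a concave Pareto frontier curve to each state, prove an exact recursion for its extreme points, and search each curve for the piece on which the agent's utility crosses $0$.
To show that these searches are exact, they bound the denominators of all turning points of all curves, and deduce that consecutive slopes are separated.
\citet{zcc23} extend this method to turn-taking stochastic games.
\citet{gm26} study closely related constraints in discounted MDPs, and compute approximately optimal, approximately feasible policies by iterating on sets of achievable values.

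From \citet{zcc22b,zcc23} we keep backward passes for a weighted objective, bisection on the weight, and break-even lotteries between the solutions for two nearby weights.
What changes is that one descent of the weight replaces the separate searches on the curves, and one inequality (Lemma~\ref{lem:update}) replaces their analysis.
We use no concavity, exact recursion, turning points, or separation of slopes.
We do bound denominators, but only for the plans that the algorithm itself builds.

Several other ingredients are classical.
A varying weight on the agent is the standard tool of recursive contracts \citep{mm19}.
Optimal contracts are known to forget the past when a participation constraint binds \citep{tw88,k96}, and in insurance models this lets one compute them from the most demanding state downward \citep{ls18}.
\citet{fz20} characterize contracts with a related structure in a model of joint production.
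Settling states one at a time also resembles the proof of the Gittins index theorem by \citet{t94}.
Mixing two policies to meet a constraint with equality appears in \citet{br85}, our decoding step is the argument of \citet{k53}, and passing from high accuracy to exactness is familiar from linear programming \citep{gls88}.
The proof below does not rely on any of these results.

\section{Preliminaries}

We recall the model of \citet{zcc22b}, and then define the objects that our algorithm manipulates and the benchmark against which we measure them.

\subsection{Problem Setup}

\paragraph{The environment.}
The states are $1, \dots, n$, where $1$ is initial and $n$ is terminal, and there are $m$ actions.
Playing $a$ in a state $s < n$ gives the principal $r_P(s, a) \in [-1, 1]$, gives the agent $r_A(s, a) \in [-1, 1]$, and leads to state $t$ with probability $P(s, a, t)$.
The horizon is finite: $P(s, a, t) = 0$ unless $t > s$.

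\paragraph{Policies and participation constraints.}
A history $h$ is a finite sequence of state-action pairs.
A policy $\pi$ assigns a distribution $\pi(h, s)$ over actions to each history $h$ and state $s < n$.
For $i \in \{P, A\}$, onward utilities are given by $u_i^\pi(h, n) = 0$ and
\begin{equation}
\label{eq:utility}
    u_i^\pi(h, s) = \mathbb{E}_{a \sim \pi(h, s)} \Big[ r_i(s, a) + \sum_{t > s} P(s, a, t) \, u_i^\pi(h + (s, a), t) \Big].
\end{equation}
The policy is {\em feasible} if $u_A^\pi(h, s) \ge 0$ for all $h$ and $s$.
As in \citet{zcc22b}, a feasible policy is assumed to exist.
Let $\OPT$ be the supremum of $u_P^\pi(\varnothing, 1)$ over feasible policies.

\paragraph{Encoding the input.}
Each input number has at most $L$ bits, and $D \ge 2$ denotes a common denominator of these numbers.
For binary fractions we take $D = 2^L$, and for general fractions we multiply the denominators.
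Either way, $\log D$ is polynomial in $n$, $m$, and $L$.

\subsection{Plans and Tables}

A {\em plan} $\rho$ at state $s$ says how to play from $s$ onward.
We write $x(\rho)$ for the agent's expected utility under $\rho$, and $y(\rho)$ for the principal's.
At state $n$ there is only the empty plan, with $x = y = 0$.
At $s < n$ there are two kinds of plans.
\begin{itemize}
    \item A {\em move} $\rho = (a; \rho_{s+1}, \dots, \rho_n)$ plays $a$ and, if the next state is $t$, follows the plan $\rho_t$ at $t$.
    We call the $\rho_t$ its {\em continuations}.
    Thus $x(\rho) = r_A(s, a) + \sum_{t > s} P(s, a, t) \, x(\rho_t)$, and likewise for $y(\rho)$ with $r_P$.
    \item A {\em lottery} $p \rho + (1 - p) \rho'$ tosses a coin to choose between two moves $\rho$ and $\rho'$ at $s$.
    Its utilities are the corresponding averages, and its continuations are those of both moves.
\end{itemize}
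Every plan has $|x|, |y| < n$.
A plan is stored with its two utilities and with pointers to its parts, so plans can share continuations.

A plan $\rho$ is {\em feasible} if $x(\rho) \ge 0$ and all its continuations are feasible.
One of the moves in a feasible lottery may have $x < 0$, just as \eqref{eq:utility} averages over the current action.
A {\em table} $\sigma = (\sigma_1, \dots, \sigma_n)$ consists of a feasible plan at each state, such that every entry that is a lottery has $x = 0$.
State $s$ is {\em frozen} in $\sigma$ if $\sigma_s$ is a lottery.

\subsection{Weighted Utility and Gaps}

For a weight $\lambda \ge 0$, a state $s$, and a plan $\rho$ at $s$, define
\begin{align*}
    V_s(\lambda) & = \sup \{ u_P^\pi(h, s) + \lambda \, u_A^\pi(h, s) \mid \pi \text{ a feasible policy}, \ h \text{ a history} \}, \\
    \gap_\lambda(\rho) & = V_s(\lambda) - y(\rho) - \lambda \, x(\rho).
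\end{align*}
The gap of a table is the largest gap of its entries.
These quantities are used only in the analysis.
Note that $V_s(\lambda)$ is finite, $V_s(\lambda) > -n$, $V_n(\lambda) = 0$, and $V_1(0) \ge \OPT$.

Given plans $\tau_{s+1}, \dots, \tau_n$, let $\Best(s, \tau, \mu)$ be the move $(a; \tau_{s+1}, \dots, \tau_n)$ at $s$ whose action maximizes $y + \mu x$, with ties broken by a fixed order on actions.
This is one step of ordinary backward induction.

\begin{lemma}
\label{lem:gap}
    Let $0 \le \mu \le \lambda$.
    \begin{enumerate}
        \item[(a)] If $\gap_\mu(\tau_t) \le \delta$ for all $t > s$, then $\gap_\mu(\Best(s, \tau, \mu)) \le \delta$.
        \item[(b)] Every plan $\rho$ satisfies $\gap_\mu(\rho) \le \gap_\lambda(\rho) + (\lambda - \mu) \, x(\rho)$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    For (a), let $g = \Best(s, \tau, \mu)$.
    By \eqref{eq:utility} and then the hypothesis,
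    \[
        V_s(\mu) \le \max_a \Big( r_P(s, a) + \mu \, r_A(s, a) + \sum_{t > s} P(s, a, t) \, V_t(\mu) \Big) \le y(g) + \mu \, x(g) + \delta.
    \]
    Part (b) rearranges to $V_s(\mu) \le V_s(\lambda)$, which holds because feasible policies have $u_A^\pi \ge 0$.
\end{proof}

\section{Our Algorithm and Analysis}

We prove the following result, which is Theorem~1 of \citet{zcc22b}.

\begin{theorem}
\label{thm:main}
    In time $\mathrm{poly}(n, m, L)$, one can compute a representation of a feasible policy $\pi$ with $u_P^\pi(\varnothing, 1) = \OPT$.
    From this representation, $\pi(h, s)$ can be computed in polynomial time for any given $h$ and $s$.
\end{theorem}

We first describe the algorithm and how to use its output.
The analysis is in Section~\ref{sec:proof}.

\subsection{Overview of the Algorithm}

Algorithm~\ref{alg:main} starts by maximizing $y + \Lambda x$ with no constraints, where
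\[
    \Lambda = 2 n D^n.
\]
This weight is so large that the resulting plans are feasible.
The algorithm then lowers the weight to $0$, where the objective is the principal's utility, while keeping the table feasible and its gap small.

\paragraph{One step.}
$\Update(\sigma, \mu)$ redoes backward induction at a new weight $\mu$, skipping the frozen states.
If the best move at some state gives the agent negative utility, it is mixed with the old plan at that state so that he gets exactly $0$.
This freezes the state.
By Lemma~\ref{lem:gap}(b), the gap of such a lottery cannot grow as the weight falls, so it never needs to be revised.
The lottery keeps the continuations it was built with, even when the table's entries at later states change.
This is how history-dependence arises.

\paragraph{Choosing the steps.}
$\Descend(\sigma, \lambda, \mu)$ tries to go from weight $\lambda$ to weight $\mu$ in a single update.
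It accepts the result if no new state is frozen, or if the step has length at most $\varepsilon$.
Otherwise it discards the result and takes two half steps.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{an environment and a rational step length $\varepsilon \in (0, 1)$.}
\KwOut{a feasible plan at state $1$.}
$\sigma_n \gets$ the empty plan\;
\lFor{$s = n - 1, \dots, 1$}{$\sigma_s \gets \Best(s, \sigma, \Lambda)$}
\Return the entry of $\Descend(\sigma, \Lambda, 0)$ at state $1$\;
\BlankLine
\Proc{$\Descend(\sigma, \lambda, \mu)$}{
    $\tau \gets \Update(\sigma, \mu)$\;
    \lIf{$\tau$ and $\sigma$ have the same frozen states, or $\lambda - \mu \le \varepsilon$}{\Return $\tau$}
    $\nu \gets (\lambda + \mu) / 2$\;
    \Return $\Descend(\Descend(\sigma, \lambda, \nu), \nu, \mu)$\;
}
\BlankLine
\Proc{$\Update(\sigma, \mu)$}{
    $\tau \gets$ a copy of the list $\sigma$\;
    \For{$s = n - 1, \dots, 1$, skipping the states frozen in $\sigma$}{
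        $g \gets \Best(s, \tau, \mu)$\;
        \lIf{$x(g) \ge 0$}{$\tau_s \gets g$}
        \lElse{$\tau_s \gets p \, g + (1 - p) \, \sigma_s$, where $p = x(\sigma_s) / (x(\sigma_s) - x(g))$}
    }
    \Return $\tau$\;
}
\caption{Lowering the agent's weight and freezing states.}
\label{alg:main}
\end{algorithm}

\begin{example}
\label{ex:small}
    Let $n = 4$.
    State $1$ leads to state $2$ or $3$ with equal probability.
    State $2$ costs the agent $1/2$ and leads to state $3$.
    In state $3$, the principal gives a reward of $1$ either to the agent or to herself.
    All other rewards are $0$.
    At weights above $1$ she rewards the agent, and the plan at state $2$ has $(x, y) = (1/2, 0)$.
    As the weight passes $1$, the plan at state $3$ switches, and the best move at state $2$ has $(x, y) = (-1/2, 1)$.
    State $2$ is therefore frozen with a fair coin, at $(0, 1/2)$.
    The final plan rewards the agent with probability $1/2$ if he came through state $2$, and never otherwise.
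    The principal gets the optimal utility $3/4$.
\end{example}

\subsection{Handling Numerical Issues}

We will see that the output is exactly feasible, and within $n^2 \varepsilon$ of optimal, for every $\varepsilon$.
To remove this error, note that weights are used only to compare moves.
They do not enter the formulas for utilities or lottery probabilities.
As a result, the principal's utility is a fraction with denominator at most
\[
    B = (D \Lambda)^n,
\]
however small $\varepsilon$ is (Lemma~\ref{lem:numbers}).
Distinct fractions of this kind are at least $1 / B^2$ apart, and we will deduce that $\varepsilon = 1 / (2 n^2 B^2)$ yields an exact optimum.

\subsection{Decoding the Policy}

To execute a plan, one follows its pointers and tosses its coins.
A policy, however, must be a function of the history alone, and the history need not reveal the coins (consider state $2$ in Example~\ref{ex:small}).
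Conditioning bridges this difference.

\begin{lemma}
\label{lem:decode}
    For every feasible plan $\rho$ at state $1$, there is a feasible policy $\pi$ with $u_P^\pi(\varnothing, 1) = y(\rho)$.
    Each $\pi(h, s)$ can be computed in time polynomial in the sizes of the input, the stored plan, and $h$.
\end{lemma}
\begin{proof}
    Let $\pi_A$ be the history-independent policy that backward induction finds for the reward $r_A$.
    It maximizes the agent's utility at every $(h, s)$, so it is feasible because some policy is.
    If $(h, s)$ has positive probability when $\rho$ is executed, let $\pi(h, s)$ be the conditional distribution of the next action.
    Otherwise, let $\pi(h, s) = \pi_A(s)$.

    By the chain rule, $\pi$ and $\rho$ generate the same distribution over trajectories, so $u_P^\pi(\varnothing, 1) = y(\rho)$.
    For the same reason, if $(h, s)$ has positive probability, then $u_A^\pi(h, s)$ is the conditional expectation of $x(\rho')$, where $\rho'$ is the plan in force on arrival at $s$.
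    This is nonnegative because $\rho'$ is feasible.
    If $(h, s)$ has probability $0$, then so do its extensions, and $\pi$ agrees with $\pi_A$ from there on.
    Hence $\pi$ is feasible.

    To compute $\pi(h, s)$, scan $h$ and maintain, for each stored plan, the probability that the prefix read so far occurs and ends with that plan in force.
    Each step multiplies this vector by a matrix built from lottery and transition probabilities, and histories of positive probability have fewer than $n$ steps.
    If the final vector is nonzero, normalizing it gives the distribution of $\rho'$, and hence of the next action.
\end{proof}

\subsection{Remarks and Extensions}

\paragraph{Structure of the output.}
The proof of Lemma~\ref{lem:numbers} shows that the optimal plan contains at most one lottery per state.
Each lottery leaves the agent exactly indifferent, and its probability has $O(n \log D)$ bits.

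\paragraph{Discounted environments.}
\citet{zcc22b} approximate the infinite-horizon discounted problem by truncating it and solving one finite-horizon instance.
Algorithm~\ref{alg:main} can serve as the solver in their reduction.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We check the starting point, then a single update, and then the size of the numbers.

\begin{lemma}
\label{lem:start}
    The initial list $\sigma$ in Algorithm~\ref{alg:main} is a table with $\gap_\Lambda(\sigma) \le 0$.
\end{lemma}
\begin{proof}
    By backward induction on $s$, $x(\sigma_s)$ is an integer multiple of $D^{-(n - s)}$, and Lemma~\ref{lem:gap}(a) gives $\gap_\Lambda(\sigma_s) \le 0$.
    Hence $\Lambda \, x(\sigma_s) \ge V_s(\Lambda) - y(\sigma_s) > -2n$, that is, $x(\sigma_s) > -D^{-n}$.
    So $x(\sigma_s) \ge 0$ for every $s$, and all entries are feasible.
    None of them is a lottery.
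\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}
\label{lem:update}
    Let $\sigma$ be a table and $0 \le \mu \le \lambda$.
    Then $\tau = \Update(\sigma, \mu)$ is a table, and
    \[
        \gap_\mu(\tau) \le \gap_\lambda(\sigma) +
        \begin{cases}
            0 & \text{if no new state is frozen,} \\
            n (\lambda - \mu) & \text{otherwise.}
        \end{cases}
    \]
\end{lemma}
\begin{proof}
    Call the right-hand side $\delta$.
    We show by backward induction on $s$ that $\tau_s$ is feasible and $\gap_\mu(\tau_s) \le \delta$.
    If $s$ is terminal or frozen in $\sigma$, then $\tau_s = \sigma_s$ and $x(\sigma_s) = 0$, so Lemma~\ref{lem:gap}(b) gives the bound.

    Otherwise, the move $g$ has feasible continuations, and $\gap_\mu(g) \le \delta$ by Lemma~\ref{lem:gap}(a).
    If $x(g) \ge 0$, we are done.
    If not, then $x(g) < 0 \le x(\sigma_s)$, so $p \in [0, 1)$ and $\tau_s$ is a feasible lottery with $x(\tau_s) = 0$.
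    In this case a new state is frozen, so Lemma~\ref{lem:gap}(b) and $x(\sigma_s) < n$ give $\gap_\mu(\sigma_s) \le \delta$.
    The gap of $\tau_s$ is an average of the gaps of $g$ and $\sigma_s$, so it is at most $\delta$.
\end{proof}

\begin{lemma}
\label{lem:numbers}
    For every $\varepsilon$, the utilities of every plan built by Algorithm~\ref{alg:main} are fractions with denominators at most $B$.
\end{lemma}
\begin{proof}
    All lotteries have $x = 0$, so by backward induction, $x$ is an integer multiple of $D^{-(n - s)}$ for every plan built at $s$.
    Each lottery probability therefore has denominator at most $D^n (x(\sigma_s) - x(g)) \le \Lambda$.

    Updates never replace a frozen entry, so every lottery nested anywhere inside a table $\tau$ is itself an entry of $\tau$.
    Let $q_s \le \Lambda$ be the denominator of the lottery probability at $s$, with $q_s = 1$ if $s$ is not frozen in $\tau$.
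    By backward induction again, $y$ is an integer multiple of $1 / (D^{n - s} q_s \cdots q_{n - 1})$ for every plan at $s$ that occurs in $\tau$ or is compared by $\Best$ while building $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Each call to $\Descend$ either {\em accepts} its update or {\em splits} into two calls.
    The recursion has depth at most $k = \lceil \log_2 (\Lambda / \varepsilon) \rceil$.
    The accepted updates form a chain from the initial table to the final one, each applied to the result of the previous one, along which the weight falls from $\Lambda$ to $0$.
    Frozen states stay frozen, so fewer than $n$ updates in this chain freeze a new state.

    \medskip
    \noindent {\em Optimality.}
    An accepted update that freezes a new state has $\lambda - \mu \le \varepsilon$.
    By Lemmas~\ref{lem:start} and~\ref{lem:update}, the output $\rho$ is therefore feasible and has $\gap_0(\rho) \le n^2 \varepsilon$.
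    With $V_1(0) \ge \OPT$ and Lemma~\ref{lem:decode}, this gives
    \[
        \OPT - n^2 \varepsilon \le y(\rho) \le \OPT.
    \]
    By Lemma~\ref{lem:numbers}, $y(\rho)$ lies in the finite set $Y$ of fractions in $[-n, n]$ with denominator at most $B$.
    Since $\varepsilon$ can be arbitrarily small and $Y$ does not depend on it, $\OPT \in Y$.
    Distinct elements of $Y$ differ by at least $1 / B^2$, so for $\varepsilon = 1 / (2 n^2 B^2)$ we have $y(\rho) = \OPT$.

    \medskip
    \noindent {\em Running time.}
    We claim that if $\Descend(\sigma, \lambda, \mu)$ splits, then some update accepted within it freezes a new state.
    The last update accepted within it has the form $\Update(\sigma', \mu)$.
    If none of the earlier ones froze a new state, then $\sigma'$ and $\sigma$ have the same frozen entries.
    Until it first meets a move with $x(g) < 0$, an update depends only on the weight and the frozen entries.
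    So $\Update(\sigma', \mu)$ freezes a new state, just as the discarded $\Update(\sigma, \mu)$ did.
    This proves the claim.

    Calls at the same depth cover disjoint parts of the chain, so fewer than $n$ calls split at each depth.
    There are thus at most $1 + 2nk$ calls, each performing one update with $O(m n^2)$ arithmetic operations.
    For our choice of $\varepsilon$, both $k$ and $\log B$ are $O(n^2 \log D)$.
    All weights are multiples of $2^{-k}$ in $[0, \Lambda]$, so by Lemma~\ref{lem:numbers} all numbers have polynomially many bits.
    Hence $\rho$ is computed and stored in time $\mathrm{poly}(n, m, L)$, and by Lemma~\ref{lem:decode} it represents the required policy.
\end{proof}

\section{Future Research}

As in \citet{zcc22b}, the number of arithmetic operations in our algorithm depends on $L$.
Here the dependence comes only from halving the steps.
It would be interesting to find an equally simple rule that jumps directly to the next weight at which a state must be frozen.

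The reason that a frozen plan never needs revision, Lemma~\ref{lem:gap}(b), does not depend on the horizon being finite.
One may therefore ask whether freezing also gives an exact polynomial-time algorithm for infinite-horizon environments in which the two parties share a discount factor.
The backward pass in $\Update$ would have to be replaced by a procedure that handles cycles.

\end{document}
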